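# REPAIR COST IN MASKED GENERATION: SWAP SPANS AND QUERY LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective repair replaces a row of a masked conditional table by the corresponding conditional of a fixed-order anchor law. We determine its randomized query cost for binary tables with probabilities in $[1/4,3/4]$ and all swap defects at most $\varepsilon$. The bounds match up to polynomial factors and absolute constants in the exponent. Pair the $k$-th earliest hidden position with the $k$-th latest observed position, and let $\ell_k$ be their distance when the hidden one comes first. For every mask and target, constant accuracy costs $\exp\Theta(\sum_k\min\{1,\varepsilon\ell_k\})$ row calls on worst-case contexts. It costs $\exp\Theta(\sum_k\min\{1,\varepsilon\ell_k\}^2)$ on contexts drawn from the anchor. On $n$ positions, all masks therefore have polynomial cost exactly when $n^2\varepsilon=O(\log n)$ and $n^3\varepsilon^2=O(\log n)$, respectively. Choosing one position to repair within a small constant excess KL can already require $\exp\Omega(\min\{n,n^3\varepsilon^2\})$ calls. An exponent of that order suffices for every frozen deterministic policy. The lower bounds are unconditional and concern black-box access.

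## 1 INTRODUCTION

The rows of a masked generator need not be conditionals of one distribution. Their incompatibility is measured by the log-ratio between the two ways of revealing a pair of positions (Kim, 2026). *Order Stability in Masked Generation* (Anonymous, 2027) proves that a route with $D$ swap layers and local energy $E$ satisfies $\mathrm{TV}^2\le15DE$. It then repairs selected rows using conditionals of an anchor order, at a cost exponential in the unresolved-prefix width.

That paper's lower bound covers exact deterministic evaluation on a table with no consistency promise. It leaves randomized approximation open, and its hard instance is easy to approximate by sampling. At the other extreme, a compatible table supplies every anchor conditional in one call, whatever the width. We study the range between these cases: *how much computation does a small swap defect save?*

**Spans determine the exponent.** For binary tables with a probability floor and a uniform defect bound, we give upper and lower bounds for each individual mask whose exponents match up to constants (Theorem 1). The exponent is a truncated first moment of the mask's spans on worst-case contexts, and a truncated second moment on anchor contexts. When a hidden block precedes an observed block, the latter is of the order of depth times the energy bound, capped by the smaller block size (Corollary 2). The product that controls order stability thus also controls the logarithm of the repair cost.

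**Small defects can hide a large correction.** Defects of size $1/n$ already permit cost $e^{\Omega(n)}$. In our hard tables, the anchor predicts a bit with constant advantage, while algorithms with few calls have almost no advantage (Proposition 6). This holds although every row at every context can be read exactly.

**Selection is hard too.** A learner who generates anchor samples sees their hidden values, and might hope to rank repairs without evaluating conditionals. Theorem 7 shows that ranking has the same worst-case exponent. A fixed order attains it, and frozen adaptive policies are no more expensive at this scale.

**Relation to earlier work.** Conditioning a general autoregressive model is hard in query and succinct models (Botta et al., 2025; Pachet & Roy, 2026). Those settings provide no nearly compatible any-order oracle. The closest quantitative analogue is Zhu & Lu (2026), who obtain upper and lower bounds of the form $(1+\varepsilon)^{\Theta(T)}$ for reward-guided sampling with horizon $T$ and uniform Bellman error $\varepsilon$. Their oracle lives on a prefix tree. Ours answers at all masks, and a hard instance must satisfy every swap constraint at once. Wu et al. (2026) study projection onto pairwise models from passively sampled rows.

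Several tools are borrowed. Our rare-event estimate follows the composition and group-privacy arguments for concentrated differential privacy (Bun & Steinke, 2016). The importance-sampling truncation is that of Chatterjee & Diaconis (2018). Random codebooks appear in diffusion lower bounds (Xun & Price, 2026; Chen & Wang, 2026). We also use coset coding (Ozarow & Wyner, 1984) and standard inversion and collision arguments for random functions. The contributions are the span law, the swap schedule behind its upper bound, and the nearly compatible tables behind its lower bound.

## 2 THE COST OF ONE CONDITIONAL

Let $X\in\{-1,1\}^n$. A table assigns a row $q_i(\cdot\mid h)$, with mean $\bar q_i(h)$, to each context $h=(S,x_S)$ and each $i\notin S$. The anchor and its conditional means are
$$p(x)=\prod_{j=1}^nq_j(x_j\mid x_{<j}),\qquad m_i(h)=\mathbb E_p[X_i\mid h].$$
For two unrevealed positions $i,j$, put
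$$A(a,b\mid h)=q_i(a\mid h)q_j(b\mid h,i=a),\qquad B(a,b\mid h)=q_j(b\mid h)q_i(a\mid h,j=b).\tag{1}$$
Their *swap defect* is $\log(A/B)$. For $0<\varepsilon\le1$, let $\mathcal T_n(\varepsilon)$ consist of the tables with all probabilities in $[1/4,3/4]$ and all defects in $[-\varepsilon,\varepsilon]$.

A *call* returns one row exactly. Algorithms know $n$ and $\varepsilon$, may be randomized and adaptive, and have unlimited computation. Estimates of means lie in $[-1,1]$. Throughout, $c,C>0$ denote absolute constants.

Fix $(S,i)$. Let $N_{\rm all}$ be the least positive number of calls that suffices for
$$\mathbb E|\widehat m-m_i(x_S)|\le1/10\tag{2}$$
on every table in $\mathcal T_n(\varepsilon)$ and every input $x_S$. Define $N_{\rm avg}$ in the same way, but take the expectation also over $x_S\sim p_S$.

List the hidden positions $[n]\setminus S$ as $u_1<\dots<u_w$ and the observed positions $S$ as $v_1>\dots>v_s$. Let $d$ be the number of indices $k$ with $u_k<v_k$. Define the *spans* and their truncated moments by
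$$\ell_k=v_k-u_k\quad(k\le d),\qquad \Phi_j=\sum_{k=1}^d\min\{1,\varepsilon\ell_k\}^j\quad(j=1,2).\tag{3}$$
Both moments are at most $d$, which is at most the width $\max(S\cup\{i\})-|S|$.

**Theorem 1** (Span law)**.** *For every $n$, $0<\varepsilon\le1$, mask $S$ and target $i\notin S$, the costs on $\mathcal T_n(\varepsilon)$ satisfy*
$$c\,e^{c\Phi_1}\le N_{\rm all}\le Cn\,e^{3\Phi_1},\qquad c\,n^{-2}e^{c\Phi_2}\le N_{\rm avg}\le Cn\,e^{12\Phi_2}.\tag{4}$$

Suppose all hidden positions precede all observed positions. Exchanging the two blocks takes $ws$ swaps in $D=w+s-1$ layers. Each swap has squared Hellinger distance at most $1-\operatorname{sech}(\varepsilon/2)\le\varepsilon^2/8$, so the route has energy $E\le ws\varepsilon^2/8$.

**Corollary 2** (Depth and thresholds)**.** *For this two-block mask,*
$$\Phi_1=\Theta(\min\{w,s,ws\varepsilon\}),\qquad \Phi_2=\Theta(\min\{w,s,D\,ws\varepsilon^2\}).$$
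*For a sequence $\varepsilon=\varepsilon_n$, the cost $N_{\rm all}$ is polynomial uniformly over masks if and only if $n^2\varepsilon=O(\log n)$. The corresponding condition for $N_{\rm avg}$ is $n^3\varepsilon^2=O(\log n)$.*

*Proof.* The two-block mask has $d=\min\{w,s\}$ and $\ell_k=w+s+1-2k$. Every mask has $\Phi_j\le n\min\{1,n\varepsilon\}^j$, and two balanced blocks attain this order. □

For example, take two balanced blocks and $\varepsilon=n^{-3/2}$. Anchor contexts need $O(n)$ calls, while worst-case contexts need $e^{\Theta(\sqrt n)}$.

## 3 SPANS CONTROL RARE EVENTS

Total variation bounds become vacuous when $\Phi_2$ is large. We use instead the following metric on positive laws:
$$\Delta(P,Q)=\max_{G\ne\varnothing}\left|\sqrt{-\log P(G)}-\sqrt{-\log Q(G)}\right|.$$

Consider deterministic policies $\mathcal B$ and $\mathcal A$ with $w$ and $s$ steps. Each chooses its next position from the values that it has itself requested. Assume that together they always request every position.

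A *merge* of their step sequences defines a decoder. A new position is drawn from $q$ given everything revealed so far. A position that is already revealed is simply read. Merges correspond to down-sets $\lambda\subseteq[w]\times[s]$ in the coordinatewise order: $(a,b)\in\lambda$ means that step $a$ of $\mathcal B$ precedes the $b$-th last step of $\mathcal A$. Write $P_\lambda$ for the output law.

The $k$-th *hook* of $\lambda$ consists of its cells with $\min\{a,b\}=k$. Let $\lambda_r$ be the union of the first $r$ hooks.

**Lemma 3** (Hook bound)**.** *If $q\in\mathcal T_n(\varepsilon)$ and the hooks of $\lambda$ have sizes $\ell_k$, then*
$$\left|\log\frac{P_\lambda}{P_{\lambda_r}}\right|\le\varepsilon\sum_{k>r}\ell_k,\qquad \Delta(P_\lambda,P_{\lambda_r})^2\le6\varepsilon^2\sum_{k>r}\ell_k^2.\tag{5}$$

Section A proves this by performing swaps fractionally, at speeds that depend on how far the two steps must travel.

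For a fixed mask, let $\mathcal B$ and $\mathcal A$ list the hidden and observed positions in increasing order. The anchor is the merge $\lambda=\{(a,b):u_a<v_b\}$. The cells of its $k$-th hook correspond to the positions in $(u_k,v_k]$, so its hook sizes are the spans (3).

**Lemma 4** (Truncated importance sampling)**.** *Let $\pi,R$ be positive laws and $|f|\le1$. For every $M>0$, the self-normalized estimate of $\mathbb E_\pi f$ from $N_0$ draws of $R$ has mean absolute error at most*
$$4\pi(\pi/R>M)+2\sqrt{M/N_0}.$$

*Proof.* Let $I(f)$ be the sample mean of $f\pi/R$. The part with $\pi/R\le M$ has variance at most $M/N_0$. The remainder contributes at most $2\pi(\pi/R>M)$ to the mean error. Since $|I(f)/I(1)|\le1$,
$$|I(f)/I(1)-\mathbb E_\pi f|\le|I(f)-\mathbb E_\pi f|+|I(1)-1|.\qquad\square$$

We apply the lemma to $\pi=p(\cdot\mid h)$, whose unnormalized weights take $n$ calls each. Here $h$ is the value of a fixed mask, or the history of a deterministic policy after a fixed number of steps. Suppose a joint law $Q$ satisfies $\Delta(p,Q)\le\Lambda$ and $Q(\cdot\mid h)\le K R(\cdot\mid h)$ for all $h$. For $0<\eta<1$, take $M=Ke^{2\Lambda^2}/\eta^2$. The event $G=\{\pi/R>M\}$ has
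$$Q(G)\le K/M\le\exp\left[-\left(\Lambda+\sqrt{\log(1/\eta)}\right)^2\right],$$
and hence $p(G)\le\eta$. Averaged over anchor contexts,
$$N_0=\lceil Ke^{2\Lambda^2}\eta^{-4}\rceil\quad\text{draws give error at most }6\eta.\tag{6}$$

*Proof of the upper bounds in Theorem 1.* Let $r$ count the spans with $\varepsilon\ell_k\ge1$, and put $Q=P_{\lambda_r}$. Split the hidden values as $(z',z'')$, where $z'$ holds the first $r$. Split the observed values as $y=(y',y'')$, where $y''$ holds the last $r$. The order defining $Q$ reveals all of $(z',y')$ before any of $(z'',y'')$. Thus
$$Q(z',z'',y)=Q(z',y')\,R''(z''\mid z',y)\,g(z',z'',y).$$
Here $R''$ is the product of the rows for $z''$ and is normalized in $z''$. The factor $g\in[4^{-r},1]$ is the product of the rows for $y''$.

It follows that $Q(y)\ge4^{-r}Q(y')$. The proposal $R=2^{-r}R''$ therefore satisfies $Q(\cdot\mid y)\le8^rR$. It can be sampled and evaluated with at most $n$ calls.

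The first bound in (5) gives $p(\cdot\mid y)/R\le8^r\exp(2\varepsilon\sum_{k>r}\ell_k)\le e^{3\Phi_1}$, so Lemma 4 bounds $N_{\rm all}$. The second bound and (6), with $K=8^r$, bound $N_{\rm avg}$. □

## 4 NEARLY COMPATIBLE TABLES HIDE THEIR CONDITIONALS

**Proposition 5** (A hard context)**.** *If $\Phi_1\ge C$, there is a random table in $\mathcal T_n(\varepsilon)$ on which every algorithm with $N\ge1$ calls has*
$$\mathbb E|\widehat m-m_i(\mathbf 1_S)|\ge\tfrac12-Ne^{-c\Phi_1}.$$

**Proposition 6** (Hard anchor contexts)**.** *If $\Phi_2\ge C$, there is a random table in $\mathcal T_n(\varepsilon)$ with the following property. Draw $X$ from its anchor. For every algorithm that receives $X_S$, makes $N\ge1$ calls and outputs $\phi\in[-1,1]$,*
$$\mathbb E|m_i(X_S)|\ge0.3,\qquad \mathbb E[\phi X_i]\le Nn^2e^{-c\Phi_2}.\tag{7}$$

*Proof of the lower bounds in Theorem 1.* Bounded values of $\Phi_j$ are covered by decreasing $c$. Proposition 5 gives the first bound. For the second, let $\widehat m$ satisfy (2) on average and put $\phi=\operatorname{sign}\widehat m$. Then $\phi m_i\ge|m_i|-2|\widehat m-m_i|$, so $\mathbb E[\phi X_i]\ge0.1$. Apply (7). □

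Let $\alpha_a$ count the observed positions after $u_a$, and let $\beta_b$ count the hidden positions before $v_b$. Both sequences are nonincreasing. For $k\le d$, we have $\alpha_k,\beta_k\ge d$ and $\ell_k\le\alpha_k+\beta_k$. Hence at least one of the following holds:
$$\text{(a)}\quad\sum_{k\le d}\min\{1,\varepsilon\beta_k\}^2\ge\Phi_2/4,\qquad \text{(b)}\quad\sum_{k\le d}\min\{1,\varepsilon\alpha_k\}^2\ge\Phi_2/4.\tag{8}$$
We use a different construction in each case.

**Keyed tables.** The hidden positions carry a noisy codeword for one of many keys. As that codeword is revealed, the observed rows gradually acquire a bias toward the key's secret label. The hidden rows ignore all observed values. Under the anchor, the accumulated biases identify the key, but each call exposes the label of at most one key. Section B proves Proposition 5 and case (a).

**Clock tables.** The observed positions carry secret shares of a random hash of a noisy copy of the hidden values. The hidden rows start with a small bias that fades as shares are revealed. The bias vanishes before the shares disclose anything. The table then performs Bayesian inference under the unbiased prior, while the anchor retains the biased prior. Converting between the two posteriors requires inverting the hash. Section C proves case (b).

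## 5 THE COST OF CHOOSING A REPAIR

Fix a deterministic state-based policy. It stays frozen during repair, and its evaluations are not charged. Replay it on $X\sim p$, and let $H_j$ be the context at which it requests position $j$. Define
$$B_j=\mathbb E\,D_{\rm KL}\big(p_j(\cdot\mid H_j)\,\|\,q_j(\cdot\mid H_j)\big).$$
By the chain rule, the forward KL from $p$ to this decoder is the sum of its replayed row divergences, also after rows are replaced (Anonymous, 2027, Eq. 16 and Proposition 8). Exact repair of the positions in $J$ thus leaves $F(J)=\sum_{j\notin J}B_j$. Put $F_b^\star=\min_{|J|=b}F(J)$ and $\Psi=\min\{n,n^3\varepsilon^2\}$.

**Theorem 7** (Selection and execution)**.** *The following hold on $\mathcal T_n(\varepsilon)$.*

1. *For every such policy, budget $b$ and $0<\xi<1$, one can select $b$ positions $\widehat J$ with $\mathbb EF(\widehat J)\le F_b^\star+\xi$ using $\operatorname{poly}(n,1/\xi)e^{16\Psi}$ calls. For any $J$, that many calls per sequence suffice to repair only the positions in $J$ and obtain forward KL at most $F(J)+\xi$.*
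2. *If $\Psi\ge C$, there is a fixed order for which selecting one position with $\mathbb EF(\widehat J)\le F_1^\star+1/50$ on every table requires at least $e^{c\Psi}$ calls.*

*Proof of part 1.* If $\Psi=n$, enumerate the anchor. Otherwise apply Lemma 3 with $\mathcal B$ the full anchor order and $\mathcal A$ the first $s$ steps of the policy. The full rectangle gives $p$. The empty down-set gives a law $Q$ that runs $\mathcal A$ and then completes in increasing order. The hook sizes are $n+s+1-2k$, and their squares sum to at most $4n^3/3$.

Thus (6) applies with $K=1$ and $\Lambda^2=8\Psi$. It estimates the requested conditional at each replay step with mean error at most $6\eta$.

Since $|\bar q_j|\le1/2$, the row divergence is bounded and uniformly $1/2$-Hölder in $m_j$. Averaging plug-in divergences over $N_1$ trajectories gives
$$\sum_j\mathbb E|\widehat B_j-B_j|\le Cn\left(\sqrt\eta+N_1^{-1/2}\right).$$
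This sum bounds the expected excess from choosing the $b$ largest estimates.

For execution, use the mean $\widetilde m=(1-\sqrt\eta)\widehat m$ at each repaired position. Bounding KL by $\chi^2$, the row divergence is at most
$$\frac{(m-\widetilde m)^2}{1-\widetilde m^2}\le\frac{4|m-\widehat m|+2\eta}{\sqrt\eta}.$$
Convexity and the chain rule bound the output KL by $F(J)+26n\sqrt\eta$. Take $\eta=c(\xi/n)^2$ and $N_1=\lceil1/\eta\rceil$. □

Section D proves part 2 by making the best repair depend on collisions between labels. An anchor sample takes $n$ calls, so the lower bound includes learners that use replay.

## 6 DISCUSSION AND LIMITATIONS

Without a further promise, randomized approximation cannot remove the exponential dependence on width. A uniform defect bound replaces width by $\Phi_1$ or $\Phi_2$. Apart from polynomial factors, no algorithm improves either exponent by more than a constant factor on any mask.

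The uniform promise is stronger than small source-weighted energy. This strengthens the lower bounds, but an average swap audit does not certify the hypothesis of our upper bounds. The constants in the exponents are far apart, and the lower bound on $N_{\rm avg}$ is informative only when $\Phi_2$ exceeds a large multiple of $\log n$. The hard tables may have exponentially long descriptions. We make no claim about trained networks or access to their weights.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been machine-checked, and no experiments are reported.

## REFERENCES

Anonymous. Order stability in masked generation: Swap depth and selective repair. Submission to ICLR, 2027.

E. Botta et al. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

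S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

J. Kim. Path-dependent denoising: A non-conservative field perspective on order collapse in diffusion language models. arXiv:2605.09303, 2026.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63(10), 1984.

F. Pachet and P. Roy. Hidden biases in conditioning autoregressive models. arXiv:2604.07855, 2026.

Y. Wu, F. Zhou, J. Zhou, and G. Lyu. Finite-query coherent projection of black-box conditional predictions. arXiv:2610.30708, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

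# A Fractional swaps and the hook bound

**One layer.** Let $P,Q$ be sequential laws. Suppose the log-ratio of their $t$-th kernels has oscillation at most $2e_t$ at every history, where $e_t$ is deterministic. We claim that
$$\Delta(P,Q)^2\le2\sum_te_t^2.\tag{9}$$
Put $v=\sum_te_t^2/2$, which we may assume is positive. Under $Q$, each increment of $\log(P/Q)$ has nonpositive conditional mean. Hoeffding's lemma gives $\mathbb E_Q(P/Q)^\theta\le e^{\theta^2v}$ for $\theta\ge1$. Hölder's inequality then gives $P(G)\le Q(G)^{1-1/\theta}e^{\theta v}$.

Write $Q(G)=e^{-y^2}$. If $y\ge2\sqrt v$, the choice $\theta=y/\sqrt v$ yields
$$-\log P(G)\ge y^2-2y\sqrt v\ge(y-2\sqrt v)^2.$$
Hence $\sqrt{-\log P(G)}\ge y-2\sqrt v$, which is trivial for smaller $y$. Symmetry proves (9).

**One cell.** Adding a cell to a down-set exchanges two consecutive steps, one from each policy. Both requests are determined before the pair begins, and both orders lead to the same revealed state. If the requests are new and distinct, the two pair kernels are those in (1). Otherwise they coincide. In either case their log-ratio lies in $[-\varepsilon,\varepsilon]$. This proves the first bound in (5).

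**The schedule.** Translate $\lambda\setminus\lambda_r$ by $(-r,-r)$ to obtain a down-set $\gamma$. For a cell $z=(a,b)\in\gamma$, let $L_z$ be the length of its row plus the length of its column in $\gamma$. Then $L_z\ge a+b$. Assign $z$ the time interval
$$\left[\frac{a+b-1}{L_z},\ \frac{a+b}{L_z}\right]\subseteq[0,1].$$
Since $L_z$ is nonincreasing in both coordinates, a cell starts only after all smaller cells have finished.

Divide $[0,1]$ into $T$ equal periods, where $T$ is a common multiple of the $L_z$. During a period, $\lambda_r$ and the finished cells define a merge. Each active cell corresponds to an $\mathcal A$-step immediately followed by a $\mathcal B$-step in that merge. Such pairs are disjoint.

Give each active pair the normalized kernel proportional to $A^{1-t}B^t$. Here $A,B$ are its old and new kernels, and $t$ is the elapsed fraction of its interval. This defines a path of laws from $P_{\lambda_r}$ to $P_\lambda$. The definitions agree at period boundaries because $t=0$ and $t=1$ give the original kernels.

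Across one period, the log-ratio of an active kernel has oscillation at most $2\varepsilon L_z/T$. Cell $z$ is active for $T/L_z$ periods. By (9), the triangle inequality and Cauchy–Schwarz,
$$\Delta(P_\lambda,P_{\lambda_r})^2\le T\sum_{z\in\gamma}\frac{T}{L_z}\cdot2\left(\frac{\varepsilon L_z}{T}\right)^2=2\varepsilon^2\sum_{z\in\gamma}L_z.\tag{10}$$

**Summing over hooks.** The last sum equals the sum of all squared row and column lengths, which is $2\sum_{(a,b)\in\gamma}(a+b-1)$. Let $\gamma$ have $g$ hooks, with sizes $\ell'_k=\ell_{r+k}$. On hook $k$, we have $a+b-1=2k-1+|a-b|$, and the terms $|a-b|$ sum to at most $(\ell'_k)^2/2$.

The hook sizes decrease and satisfy $\ell'_k\ge2(g-k)+1$. By rearrangement,
$$\sum_k(2k-1)\ell'_k\le\sum_k\big(2(g-k)+1\big)\ell'_k\le\sum_k(\ell'_k)^2.$$
Thus $\sum_zL_z\le3\sum_{k>r}\ell_k^2$, and (10) proves Lemma 3. □

# B Keyed tables

## B.1 Construction

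Let $\Phi$ be a large parameter. In this and the following sections, $o(1)$ tends to zero as $\Phi\to\infty$, uniformly in all other parameters. Take $M=4\lceil\exp(10^{-8}\Phi)\rceil$ keys.

Designate one or two hidden positions as *tags*, and call the other hidden positions the *address*. Give key $k$ a sign pattern $\tau_k$ on the tags, using all patterns equally often. Also give it a sign codeword $z_k$ on the address. Let $\mu_k$ be the product law with means $\tau_k/2$ on the tags and $z_k/10$ on the address. Put $\mu=M^{-1}\sum_k\mu_k$.

Taking inner products over the revealed address positions, define
$$g_k(h)=\Big(\langle z_k,h\rangle-\max_{l\ne k}\langle z_l,h\rangle\Big)_+.$$
At most one key has positive margin $g_k(h)$. Put $\delta_b=\min\{1,\varepsilon\beta_b\}/500$ if $\beta_b\ge\Phi/2$, and $\delta_b=0$ otherwise.

Given labels $y_k\in[-1,1]^s$, define a table as follows. Each hidden row is the conditional of $\mu$ given the revealed hidden values. The observed rows have means
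$$\bar q_{v_b}(h)=\sum_ky_{k,b}\min\{\delta_b,\varepsilon g_k(h)/8\}.\tag{11}$$
Each call reads the label of at most one key, and the context determines which key.

**Defects.** All means lie in $[-1/2,1/2]$. Two hidden positions have defect zero, as do two observed positions. For a mixed pair, the hidden row cancels. Revealing one hidden value changes each margin by at most $2$, and at most two keys have positive margin before or after. The mean (11) therefore changes by at most $\varepsilon/2$. Log-probabilities are $2$-Lipschitz in the mean on $[-1/2,1/2]$, so the table belongs to $\mathcal T_n(\varepsilon)$.

**The codebook.** Let $G_k$ be the set of hidden assignments for which $g_k\ge t/30$ on every address prefix of length $t\ge\Phi/4$. Choose independent uniform codewords and sample from $\mu_k$. By Hoeffding's inequality, the inner product with $z_k$ on such a prefix is below $t/15$ with probability at most $e^{-t/1800}$. Each other inner product exceeds $t/30$ with at most the same probability. Hence some codebook satisfies
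$$\sum_k\mu_k(G_k^c)\le M^2\sum_{t\ge\Phi/4}e^{-t/1800}\le1/M.\tag{12}$$
Fix this codebook.

If $\delta_b>0$, at least $\beta_b/2\ge\Phi/4$ address positions precede $v_b$. On $G_k$, the anchor row of $v_b$ therefore has mean exactly $\delta_by_{k,b}$.

Define an ideal law $p^\circ$ by drawing a uniform key $K$, hidden values from $\mu_K$, and independent observed values with means $\delta_by_{K,b}$. For all labels, (12) gives
$$\mathrm{TV}(p,p^\circ)\le M^{-2}.\tag{13}$$

## B.2 Proof of Proposition 5

Take $\Phi=\Phi_1$, with $i$ as the only tag. We first show that $\sum_b\delta_b\ge\Phi/1000$. Let $r=\lceil\Phi/2\rceil\le d$. If $\varepsilon\beta_r\ge1$, the first $r$ terms suffice. Otherwise $\varepsilon\beta_b<1$ for all $b\ge r$. The columns with $b\ge r$ and $\beta_b\ge r$ contain every hook of index at least $r$, so
$$500\sum_b\delta_b\ge\varepsilon\sum_{k\ge r}\ell_k\ge\Phi-(r-1)\ge\Phi/2.$$
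In particular, $\Gamma=\prod_b(1+\delta_b)\ge e^{\Phi/2000}\ge M^2$.

Choose a uniform key $K$. Set $y_K=\mathbf1$ and all other labels to zero. Given the hidden values, the anchor probability of $\mathbf1_S$ is $2^{-s}W$, where $1\le W\le\Gamma$. We have $W=\Gamma$ on $G_K$ and $W=1$ on $G_k$ for $k\ne K$. Consequently
$$\Big\|\sum_k\mu_kW/\Gamma-\mu_K\Big\|_1\le\sum_k\mu_k(G_k^c)+M/\Gamma\le2/M.$$
Normalizing the first measure gives the posterior and at most doubles this distance. Thus $|m_i(\mathbf1_S)-\tau_K/2|\le4/M$.

Fix the algorithm's coins and run it with all labels zero. That run reads at most $N$ keys, and its output is unchanged unless $K$ is among them. Any fixed output has average distance at least $1/2$ from $\tau_K/2$. The expected error is therefore at least $1/2-2N/M-4/M$. □

## B.3 Proof of Proposition 6 in case (a)

Take $\Phi=\Phi_2$, let $i$ be the only tag, and use independent uniform sign vectors as labels. By (8), $V=\sum_b\delta_b^2\ge10^{-6}\Phi$.

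Under $p^\circ$, consider the score $\sum_b\delta_by_{k,b}X_{v_b}$. It has mean $V$ for $k=K$ and mean zero otherwise. By Hoeffding's inequality, the largest score identifies $K$ except with probability $Me^{-V/8}=o(1)$, averaged over labels. Predicting that key's tag and using (13) gives $\mathbb E|m_i|\ge1/2-o(1)$.

The ideal experiment can also be generated in reverse. Draw $X_S$, labels $y^0$ and $K$ independently and uniformly. Replace $y^0_K$ by a sign vector with independent coordinates of means $\delta_bX_{v_b}$, and draw the hidden values from $\mu_K$.

A run on the labels $y^0$ is independent of $(K,X_i)$, and $X_i$ is fair. Its output thus has zero correlation with $X_i$. The true run differs from it with probability at most $N/M$. Together with (13), this gives $\mathbb E[\phi X_i]\le2N/M+2M^{-2}$. □

# C Clock tables

We prove Proposition 6 in case (b), with $\Phi=\Phi_2\le d$. A *noisy copy* of a sign vector flips each coordinate independently with probability $1/3$.

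## C.1 Biases and shares

Let $I=\{u_1,\dots,u_{\lfloor d/1000\rfloor}\}\cup\{i\}$. Set $\delta_i=0$, and set $\delta_{u_k}=10^{-6}\min\{1,\varepsilon\alpha_k\}$ for the other members of $I$. Since $\alpha_k$ is nonincreasing, case (b) gives
$$L=\sum_{j\in I}(\delta_j/3)^2\ge c\Phi.$$
Let $\nu$ be the product law on $\{-1,1\}^I$ with means $\delta_j/3$, and let $\mathsf H$ be its entropy. Define
$$\mathcal G=\{z:|\log\nu(z)+\mathsf H|\le L/24\},\qquad M=\lceil e^{\mathsf H+L/12}\rceil\le e^{d/200}.$$
The function $\log\nu$ is affine, and the squares of its linear coefficients sum to at most $4L$. Hoeffding's inequality and the definitions give
$$\nu(\mathcal G^c)\le2e^{-L/4608},\qquad |\mathcal G|/M\le e^{-L/24},\qquad M\nu(z)\le2e^{L/8}\quad(z\in\mathcal G).\tag{14}$$

For each $l\ge0$ with $(2^{l+1}-1)d\le s$, form the observed block
$$V_l=\{v_b:(2^l-1)d<b\le(2^{l+1}-1)d\}.$$
It has size $n_l=2^ld$. Put $t_l=\lceil n_l/10^4\rceil$.

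There is a linear code on $V_l$, with at most $e^{n_l/200}$ words, in which any $t_l$ coordinates of a uniform word are independent and fair. To obtain it, choose the columns of a generator matrix greedily, avoiding all sums of fewer than $t_l$ earlier columns. At most $(10^4e)^{n_l/10^4}$ vectors are forbidden at each choice. Write the code in signs, and assign one translate of it to each element of $\mathbb Z_M$.

Encode a message $J\in\mathbb Z_M$ as follows. Draw shares $J_l\in\mathbb Z_M$ uniformly subject to $\sum_lJ_l=J$. Fill $V_l$ with a noisy copy of a uniform word from the translate assigned to $J_l$. Fill all other observed positions with fair signs. Call this channel $W(\cdot\mid J)$. It has two properties.

**Secrecy.** If some block has at most $t_l$ revealed positions, the revealed observed values are independent of $J$. Indeed, the values in that block are uniform whatever its share is, and the other shares are jointly independent of $J$.

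**Recovery.** Choose the translates independently and uniformly. The transmitted word has inner product at most $n_l/6$ with the block with probability at most $e^{-n_l/72}$. Each word assigned to another share reaches $n_l/6$ with at most the same probability. The total decoding error is at most
$$\sum_l(1+e^{n_l/100})e^{-n_l/72}=o(1).$$
Fix translates that attain this bound for a uniform message.

## C.2 The table

For $f:\{-1,1\}^I\to\mathbb Z_M$, define a joint law $\mu_f$ in four steps:

1. Draw all hidden values uniformly.
2. Let $Z$ be a noisy copy of $X_I$.
3. With probability $0.99$, set $J=f(Z)$. Otherwise draw $J$ uniformly.
4. Draw $X_S$ from $W(\cdot\mid J)$.

Given $Z$ and the transmitted words, all coordinates are independent with means in $[-1/3,1/3]$. Every conditional mean of $\mu_f$ therefore lies in that interval.

The *clock* of $u_k\in I\setminus\{i\}$ is the largest block $V_l$ lying entirely after $u_k$. It exists because $\alpha_k\ge d$, and it has size $n_l>\alpha_k/4$. Start from the conditional table of $\mu_f$. When $t$ positions of this clock are revealed, add
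$$\delta_{u_k}(1-t/t_l)_+\tag{15}$$
to the row mean of $u_k$. Whenever (15) is nonzero, secrecy makes the original mean zero.

**Defects.** Consider a swap at a context $h$. If every block has at least $t_l$ revealed positions, all four rows belong to $\mu_f$, and the defect vanishes.

Otherwise secrecy holds at $h$ and after any one further reveal. The hidden means then depend only on clock counts, and the observed rows at $h$ do not depend on hidden values. Two hidden positions thus have defect zero. Two observed positions use rows of $\mu_f$ and also have defect zero. For a mixed pair, the observed row cancels, and (15) changes by at most $\delta_{u_k}/t_l\le0.04\varepsilon$. All defects are therefore at most $0.08\varepsilon$ in absolute value.

**The anchor.** In anchor order, each clock is unrevealed when its hidden position is drawn. The anchor of this table is consequently
$$p_f(x)=\mu_f(x)\prod_{j\in I}(1+\delta_jx_j).$$
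It is generated by the same four steps, except that $X_j$ has mean $\delta_j$ for $j\in I$. In particular, $Z\sim\nu$ and $X_i$ is fair.

**Perturbation.** Exact replies could leak information through very small changes. To prevent this, add an independent uniform variable on $[-\zeta,\zeta]$ to each row mean, where $\zeta=n^{-3}e^{-L/16}$. These variables are drawn once and form part of the table.

All means stay in $[-1/2,1/2]$, and each defect changes by at most $8\zeta$. Since $1\le\Phi\le n^3\varepsilon^2$ and $n\ge\Phi$ is large, $8\zeta\le\varepsilon/2$. The perturbed table thus lies in $\mathcal T_n(\varepsilon)$. Coupling its rows one at a time gives
$$\mathrm{TV}(p,p_f)\le n\zeta/2.\tag{16}$$
The hard distribution uses this table with a uniformly random function $f$.

## C.3 The anchor predicts the target

Given $f$ and $X_S$, decode $J$. Let $\widehat Z$ be its preimage in $\mathcal G$ if that preimage is unique, and choose $\widehat Z$ arbitrarily otherwise. Averaged over $f$, the message is uniform. Recovery and (14) therefore give, under $p_f$,
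$$\Pr(\widehat Z\ne Z)\le0.01+\nu(\mathcal G^c)+|\mathcal G|/M+o(1)=0.01+o(1).$$
Since $\mathbb E[X_iZ_i]=1/3$, (16) yields $\mathbb E|m_i|\ge1/3-0.02-o(1)\ge0.3$.

## C.4 Row calls do not predict the target

**Changing one hash value.** Let $h$ be any context, with $t$ revealed hidden values and revealed observed values $y$. Let $\rho_h$ be the law of $Z$ under $\mu_f$ given only those hidden values. It is a product law with means in $\{0,\pm1/3\}$ and does not depend on $f$.

The $j$-th means of $\rho_h$ and $\nu$ differ by at least $\delta_j/3$. Two sign laws whose means differ by $a$ have affinity at most $\sqrt{1-a^2/4}\le e^{-a^2/8}$. Hence
$$\sum_z\sqrt{\nu(z)\rho_h(z)}\le e^{-L/8}.\tag{17}$$

Let $E_z$ be the event that $Z=z$ and step 3 uses the hash. Writing $W(y\mid j)$ for the marginal probability of $y$, we have
$$\mu_f(E_z,h)\le2^{-t}\rho_h(z)W(y\mid f(z)),\qquad \mu_f(h)\ge\frac{2^{-t}}{100M}\sum_jW(y\mid j).$$
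Thus $\mu_f(E_z\mid h)\le100M\rho_h(z)$ for every $f$.

If two functions differ only at $z$, their measures agree outside $E_z$. Their row means at $h$ then differ by at most $400M\rho_h(z)$. The laws of the two perturbed replies have total variation at most
$$\min\{1,200M\rho_h(z)/\zeta\}\le\sqrt{200M\rho_h(z)/\zeta}.$$
By (14) and (17), for every $h$,
$$\sum_{z\in\mathcal G}\nu(z)\sqrt{200M\rho_h(z)/\zeta}\le20\zeta^{-1/2}e^{-L/16}=20n^{3/2}e^{-L/32}.\tag{18}$$

**Coupling the runs.** Generate the experiment with input law $p_f$ in the following equivalent way. Draw the hidden values and $Z$. Independently draw a uniform function $f_0$, a uniform message $J$, and $X_S\sim W(\cdot\mid J)$. With probability $0.99$, obtain $f$ from $f_0$ by setting $f(Z)=J$. Otherwise put $f=f_0$.

Run the algorithm on input $X_S$ with the perturbed table of $f_0$. This reference run is independent of $(X_i,Z)$, so its output has zero correlation with $X_i$.

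Compare it with the run on the perturbed table of $f$, using the same coins. We may assume that no row is requested twice. Each request then meets a fresh perturbation, so the two replies can be coupled maximally, conditionally on $(f_0,f,X,Z)$ and the past.

Each context requested by the reference run is independent of $Z$. By (18), the probability that $Z\in\mathcal G$ and the runs first differ at a given call is at most $20n^{3/2}e^{-L/32}$. A union bound, (14) and (16) give
$$\mathbb E[\phi X_i]\le4e^{-L/4608}+40Nn^{3/2}e^{-L/32}+n\zeta\le Nn^2e^{-c\Phi}.$$
This completes the proof of Proposition 6. □

# D The selection lower bound

Use the keyed table with $\Phi=\Psi/2$. The first $\lfloor n/2\rfloor$ positions are hidden, and positions $1,2$ are the tags. Then $V=\sum_b\delta_b^2\ge\Phi/(3\cdot10^6)$, so $Me^{-V/8}=o(1)$. The frozen order reveals the observed positions, then the tags, then the address.

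Choose $t\in\{1,2\}$ uniformly. Choose a uniform perfect matching of the keys among those in which partners agree on tag $t$ and disagree on the other tag. Partners share one uniform sign label, independently across pairs.

**Benefits.** Each $B_j$ is an expected loss bounded by $\log4$, minus the conditional entropy of a bit. That entropy is the minimum expected log loss over predictors. Restricting predictions to $[1/M,1-1/M]$ changes the minimum by $O(1/M)$ and bounds the loss by $\log M$. By (13), replacing $p$ with $p^\circ$ therefore changes every $B_j$ by $o(1)$, uniformly in $j$.

Under $p^\circ$, the benefits are as follows.

- For tag $t$, the table row is fair. The score from Section B.3 identifies the matched pair with average error $o(1)$. With probability $1-o(1)$ over tables, the observed values thus predict this tag with error $1/4+o(1)$. By Fano's inequality, its benefit is at least $D_{\rm KL}(\mathrm{Bern}(3/4)\|\mathrm{Bern}(1/2))-o(1)>0.13$.
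- The other tag is fair and independent of the observed values and tag $t$. Its table row is also fair, so its benefit is zero.
- At every other position, both conditional means lie in $[-1/10,1/10]$. The $\chi^2$ bound gives a benefit of at most $0.04/0.99<0.041$.

With probability $1-o(1)$, selecting any position other than $t$ therefore incurs excess KL at least $0.08$.

**Collisions.** Sample labels when they are first read. Until both members of a matched pair have been read, the run can be coupled with one in which all $M$ labels are independent. That reference run is independent of $t$ and of the matching.

Any two given keys are partners with probability at most $4/M$. The runs thus differ with probability at most $2N^2/M$, and the algorithm selects $t$ with probability at most $1/2+2N^2/M$. If $N\le\sqrt M/4$, its expected excess is at least
$$0.08\left(\tfrac12-\tfrac18-o(1)\right)>\tfrac1{50}.$$
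Since $\sqrt M/4\ge e^{c\Psi}$ for large $\Psi$, part 2 of Theorem 7 follows. □
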